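# How Many Candidates Must a Site Submit? Exact Distributed $k$-nn Classification with Differentially Private Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protocol of Kantarcıoğlu and Clifton for private $k$-nn classification, each of $n$ sites submits $k$ candidates, although only $k$ of the $nk$ vote. We ask how many are needed if the classification must stay exact but the execution may disclose $(\varepsilon,\delta)$-differentially private information. We treat two classes, odd $k$, semi-honest parties and privacy without computational assumptions. Let $W=\min\{k,\log(1/\delta)/\varepsilon\}$. For $\varepsilon\le1$ and $\delta\le1/(nk)$, we give a protocol in which the sites submit an expected total of $O(nW)$ candidates to three non-colluding parties. With $m$-bit distances, visible message lengths, $m\ge2\log(nk)+40$ and $\delta\le\min\{(nk)^{-2},2^{-30}\}$, we prove that the optimal expected communication is $\Theta(nmW)$ bits. The result is asymptotic, and the protocol's constants are large.

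## 1 Introduction

Suppose a group of hospitals offers a diagnostic service that returns the majority diagnosis among the $k$ past cases most similar to a new one. The hospitals will not pool their records. Kantarcıoğlu and Clifton [1] showed how to answer such a query with the help of an untrusted, non-colluding party. Each of the $n$ hospitals enters its $k$ closest cases into a secure computation, which performs $O(n^2k^2)$ comparisons. Their paper closes by asking whether privacy can be proved to have a cost.

Most of the submitted cases play no part in the vote. Moreover, a hospital that knew roughly how many of its cases were among the $k$ nearest could summarize the clear winners by one count, omit the clear losers, and submit only the borderline cases. But that knowledge says something about the other hospitals. How few candidates suffice, if the answer must be exact and every individual patient must remain protected?

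We measure protection by $(\varepsilon,\delta)$-differential privacy. The answer is then governed by
$$W=\min\left\{k,\ \frac{\log(1/\delta)}{\varepsilon}\right\}.$$
Throughout, there are $n\ge2$ sites and two classes, $k$ is odd, distances have $m$ bits, $0<\varepsilon\le1$ and $\delta>0$. Parties are semi-honest and computationally unbounded, and the adversary sees all message lengths. Logarithms are to base 2.

- For $\delta\le1/(nk)$, we give a protocol that is always correct and uses an expected $O(nW)$ candidates and $O(nW(m+\log nk))$ bits. It is private against every coalition that contains at most one of three designated parties. Apart from the result, it discloses only differentially private information about the *order* of the candidates.
- For $\delta\le\min\{k^{-2},2^{-30}\}$ and $m\ge2\log k+40$, every private protocol with error probability at most $\delta$ needs an expected $\Omega(nmW)$ bits on some input, even if a fully trusted helper is available.

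For constant $\varepsilon$ and $\delta=(nk)^{-2}$, the average site thus submits $O(\log nk)$ candidates instead of $k$. The guarantee differs from that of [1]. It needs no cryptographic assumption and tolerates collusion among sites, but it protects individual records: the approximate number of neighbors held by a site is disclosed.

The protocol searches for the position at which each site's sorted list is cut by the $k$th nearest neighbor. Sites are asked for one item from each of a few long blocks of their lists, and they choose these items secretly at random. Changing one record shifts a list by at most one place, so it rarely affects which samples are smallest. A constant amount of noise therefore costs very little privacy. A self-correcting walk repairs the errors caused by the noise, and one final circuit computes the exact vote.

Section 2 discusses related work. Section 3 gives the protocol and proves it correct and private. Section 4 bounds its cost and proves the lower bound.

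## 2 Related Work

Without privacy, distributed $k$-nn needs communication only polylogarithmic in $k$; see Fathi, Molla and Pandurangan [2]. Aggarwal, Mishra and Pinkas [3] securely compute the $k$th ranked element at similar cost. Their intermediate comparisons can be disclosed because they follow from that element, which is the output. This argument is unavailable when the only output is a class. Under cryptographic assumptions, Naor and Nissim [4] convert low-communication two-party protocols into secure ones with little extra communication. Our lower bound does not apply to such computational privacy.

Differential privacy is due to Dwork et al. [5, 6]. Using it to bound the leakage of an exact computation was proposed by He et al. [7], whose output-constrained definition we follow, and by Mazloom and Gordon [8] and Chan et al. [9]. FedKNN [10] uses this idea to reduce local search work in federated $k$-nn search and reports experimental speedups. Böhler and Kerschbaum [11] compute a differentially private, hence approximate, median in sublinear time. Chandran et al. [12] add noise to the intermediate leakage of a protocol for the $k$th element. We know of no matching upper and lower bounds for exact $k$-nn classification in this line of work.

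The closest algorithm is the differentially oblivious binary search of Beimel, Nissim and Zaheri [13]. It searches one sorted list of length $k$ with $O(\varepsilon^{-1}\log^2k\,\log((\log k)/\delta))$ probes. We select across $n$ lists and avoid the factor $\log^2k$. In doing so we use a feature their memory model lacks: the owner of a list can keep its probe positions secret.

We borrow several ideas. These are selection in sorted columns by discarding columns and sampling blocks [14], search with backtracking under noise [15], randomized response [16], and privacy amplification by sampling [17]. The lower bound starts from the argument that an unconditionally private single server must send its whole database [18], which Damgård, Larsen and Nielsen [19] developed for multiparty computation. That argument already accounts for the endpoint with no leakage. Our contribution is the tight trade-off, and chiefly the protocol that attains it.

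We use the following form of secure circuit evaluation [20]. Three parties with private channels can evaluate a Boolean circuit of size $G$, counting inputs and outputs, with $O(G)$ bits of communication. Any number of parties may supply secret-shared inputs. The view of a semi-honest coalition containing at most one of the three can be simulated perfectly from its inputs and outputs. This guarantee is preserved under sequential composition [21].

## 3 Exact $k$-nn Classification with Few Candidates

Sites $S_1,\dots,S_n$ hold databases $D_1,\dots,D_n$. A separate site $O$ issues a public query, and $C$ is an untrusted helper. Relative to the query, each record has a distance in $\{0,\dots,2^m-1\}$ and a class in $\{0,1\}$. Site $O$ is to learn the majority class of the $k$ nearest records. Ties in distance are broken by site number and then by class.

Site $S_i$ sorts its $\min\{k,|D_i|\}$ nearest records. We call the $p$th of them the *item* $(i,p)$ and write $d_i(p)$ for its distance. We extend each list to all integers $p$ with dummy items of class 0, at distance $-1$ on the left and $2^m$ on the right. Items are totally ordered by $(d_i(p),i,p)$. The voters are the $k$ smallest items with $p\ge1$.

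A *cut* is a vector $c\in\mathbb Z^n$, and $I(c)=\{(i,p):p\le c_i\}$. Let $\Delta$ be the set of nonnegative cuts with sum $k$. The *true cut* $z\in\Delta$ counts the voters at each site, so $I(z)$ is an initial segment of the order. All norms are $\ell_1$ norms, inequalities between vectors are coordinatewise, and $a_+=\max\{a,0\}$.

Two inputs $D,D'$ are *neighbors at $S_i$* if they differ by the insertion, deletion or replacement of one record there. In that case
$$d_i(p-1)\le d_i'(p)\le d_i(p+1)\qquad\text{for all }p.\tag{1}$$

The *view* of a coalition consists of its members' inputs, coins and messages, together with the traffic pattern, that is, the endpoints and lengths of all messages in the system. The traffic pattern is shown to the adversary only; the protocol cannot use it as a free channel.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-private against a coalition $K$* if
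$$\Pr[\mathrm{VIEW}_K(D)\in E]\le e^\varepsilon\Pr[\mathrm{VIEW}_K(D')\in E]+\delta$$
for every event $E$ and all $D,D'$ that are neighbors at a site outside $K$. If $O\in K$, this is required only when $D$ and $D'$ have the same classification.

### 3.1 The Algorithm

All circuits are evaluated by $O$, $C$ and $S_1$. A random bit in a circuit is the exclusive-or of bits supplied by $O$ and $C$. A *reported* value is opened to these three parties, and $C$ tells each site what to submit next. We describe the last step first.

**Finishing.** The procedure $\mathrm{Finish}(lo,hi)$ takes cuts with $0\le lo_i\le hi_i\le k$ and $\sum lo_i\le k\le\sum hi_i$. Site $S_i$ submits the distances and classes of its items $lo_i,\dots,hi_i+1$, and the number of class-1 items before position $lo_i$. The circuit marks the $k-\sum_i(lo_i-1)$ smallest submitted items.

It reports *accept* if every site's first submitted item is marked and its last is unmarked, and *reject* otherwise. On accepting, it adds the submitted counts to the number of marked class-1 items, and tells $O$ alone whether the total exceeds $k/2$.

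It remains to find short windows $[lo_i,hi_i]$ that contain the $z_i$.

**Exchanging.** Let $U_g(c)$ be the cut obtained by adding to $I(c)$ the $g$ smallest items outside it. Let $L_g(c)$ be obtained by removing the $g$ largest items of $I(c)$. The exchange $c\mapsto U_g(L_g(c))$ moves a cut in $\Delta$ toward $z$ and never overshoots. The length of the move indicates whether $g$ was too small or too large.

*Example 1.* Let $k=4$, with lists $(1,2,3,9)$, $(4,6,8,11)$ and $(5,7,10,12)$. Then $z=(3,1,0)$. From $c=(0,2,2)$, an exchange with $g=2$ removes 7 and 6 and adds 1 and 2, reaching $(2,1,1)$. This move has the full length $2g$. A second exchange removes 5 and 4 and adds 3 and 4. This move is shorter, and it ends at $z$.

Exact exchanges would violate privacy, so we approximate them. To approximate $U_g(c)$, we number the items $c_i+1,c_i+2,\dots$ of each site as $1,2,\dots$. To approximate $L_g(c)$, we number the items $c_i,c_i-1,\dots$ as $1,2,\dots$ and reverse the order. In both cases we have $n$ increasing lists. Call the $g$ smallest items in their union the *target*, and let $v_i$ be the number of target items at $S_i$.

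**Filtering.** A call to Filter specifies a block length $\lambda$, a rank $r$ and a probability $\eta$. It assigns to each participating site a run of consecutive blocks of $\lambda$ items in its list. The site secretly picks one item from each block, uniformly and independently, and submits its distance. The circuit marks the $r$ smallest samples, or all of them if there are fewer. It flips each sample's mark independently with probability $\eta$ and reports the resulting bits.

**Covering.** Fix the following parameters:

- $\nu$ is the least power of two with $\nu\ge n$;
- $T$ is the least odd integer with $T\ge100\log(8/\delta)$;
- $s$ is the least power of two with $s\ge2^{50}T/\varepsilon$, and $g_0=128\nu s$.

For a power of two $g\ge g_0$ and levels $\ell=0,\dots,\log\nu$, put
$$n_\ell=\frac{\nu}{2^\ell},\qquad y_\ell=\frac{4g}{n_\ell},\qquad \lambda_\ell=\frac{g}{128n_\ell},\qquad \eta_\ell=2^{-22-\lceil\ell/3\rceil}.$$

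The procedure Cover estimates $v$. Its outward pass obtains rough upper bounds, and its inward pass tightens them. We write $\mathrm{Cover}^{\uparrow}(c,g)$ and $\mathrm{Cover}^{\downarrow}(c,g)$ for the two directions.

1. *Outward pass.* Let $H_0$ contain all sites. For $\ell=0,\dots,\log\nu$:
   - Call Filter with the single block $(y_\ell,2y_\ell]$ for each site in $H_\ell$, rank $\lfloor n_\ell/4\rfloor$ and probability $\eta_\ell$.
   - Let $H_{\ell+1}$ contain the sites whose reported bit is 1. If $|H_{\ell+1}|>n_\ell/2$, abort and return the zero vector.
   - Set $b_i=2y_\ell$ for $i\in H_\ell\setminus H_{\ell+1}$.
2. *Inward pass.* For $\ell=\log\nu,\dots,0$:
   - Call Filter with the first $\lceil b_i/\lambda_\ell\rceil$ blocks of length $\lambda_\ell$ for each $i\in H_\ell$, rank $129n_\ell$ and probability $\eta_\ell$.
   - Let $t_i$ count the ones reported for $S_i$. If $\sum_{i\in H_\ell}t_i>130n_\ell$, abort and return the zero vector.
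   - Set $b_i=\lambda_\ell(t_i+1)$ for $i\in H_\ell$.
3. Return $b$.

**Protocol 1** Exact $k$-nn classification with few candidates

1. If $s\ge k$, go to Step 6.
2. Let $c=(k,0,\dots,0)$, and let $g$ be the least power of two with $g\ge\max\{k,g_0\}$. Repeat $T$ times:
   - Compute $b^-=\mathrm{Cover}^{\downarrow}(c,g)$ and then $b^+=\mathrm{Cover}^{\uparrow}(c-b^-,g)$.
   - Let $c'$ be a point of $\Delta$ nearest to $c-b^-+b^+$.
   - If $\|c'-c\|\ge g$, double $g$. Otherwise replace $g$ by $\max\{g/2,g_0\}$.
   - Set $c=c'$ and record this cut.
3. Let $\hat c$ be a recorded cut within distance $g_0$ of more than half of the $T$ recorded cuts. If there is none, take the last.
4. Run $\mathrm{Cover}^{\downarrow}(\hat c,g_0)$ and $\mathrm{Cover}^{\uparrow}(\hat c,g_0)$ each $T$ times. Let $\mu^-$ and $\mu^+$ be the coordinatewise medians of their outputs. Set $lo_i=\max\{0,\hat c_i-2\mu_i^-\}$ and $hi_i=\min\{k,\hat c_i+2\mu_i^+\}$.
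5. Run $\mathrm{Finish}(lo,hi)$. If it accepts, stop.
6. Run Finish with $lo_i=0$ and $hi_i=k$ for all $i$.

### 3.2 Correctness of the Protocol

**Lemma 1.** *Finish accepts if $lo\le z\le hi$. Whenever it accepts, its output is correct.*

*Proof.* If $lo\le z\le hi$, exactly $\sum_i(z_i-lo_i+1)$ submitted items lie in $I(z)$. These are the marked items, so Finish accepts.

Conversely, suppose it accepts, and let $(i,c_i)$ be the last marked item of $S_i$. Then $\sum c_i=k$. Each $(i,c_i+1)$ was submitted and is unmarked, so it exceeds every marked item. Hence $I(c)$ is an initial segment. Initial segments are nested and $\sum c_i=\sum z_i$, so $c=z$. The circuit therefore counts exactly the class-1 voters. $\square$

**Lemma 2.** *For all cuts $c,\tilde c$ we have $\|U_g(c)-U_g(\tilde c)\|\le\|c-\tilde c\|$. If $c\in\Delta$, $e=\|c-z\|$ and $c^*=U_g(L_g(c))$, then $c^*\in\Delta$ and*
$$\|c^*-z\|=(e-2g)_+,\qquad\|c^*-c\|=\min\{e,2g\}.$$
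*If also $e\le2g$, then $L_g(c)\le z\le U_g(c)$.*

*Proof.* Suppose $c\le\tilde c$, and $U_1$ increments coordinate $i$ of $c$. Either $\tilde c_i>c_i$, or $(i,c_i+1)$ is also the smallest item outside $I(\tilde c)$. In both cases $U_1(c)\le U_1(\tilde c)$. Thus $U_g$ is monotone. It adds $g$ to the coordinate sum, so it maps cuts at distance 1 to cuts at distance 1. The triangle inequality gives the first claim. (This is the argument of Crandall and Tartar [22].)

The sets $A=I(c)\setminus I(z)$ and $B=I(z)\setminus I(c)$ each have $e/2$ items. The items of $A$ are the largest in $I(c)$, and those of $B$ are the smallest outside it. If $2g\le e$, the exchange replaces $g$ items of $A$ by $g$ items of $B$. If $2g\ge e$, then $L_g$ removes all of $A$ and leaves a subset of $I(z)$ with $g$ items missing, which $U_g$ restores. In this case $U_g(c)$ also adds all of $B$. The remaining claims follow. $\square$

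**Lemma 3.** *Cover always uses $O(n)$ samples and returns $b\ge0$ with $\|b\|\le131g/128$. Moreover,*
$$\Pr[\|b-v\|>g/32]\le2^{-9},\qquad\text{and}\qquad\Pr[b_i<v_i/2]\le2^{-9}\ \text{ for each }i.$$

*Proof.* We first bound the sizes. Until an abort, $|H_\ell|\le n_\ell$. If the outward pass completes, $H_{\log\nu+1}$ is empty, so every $b_i$ is defined. After inward level $\ell$,
$$\sum_{i\in H_\ell}b_i\le131n_\ell\lambda_\ell=131g/128.$$
Before that level, the same sum is at most $131g/128+2y_\ell n_\ell=1155n_\ell\lambda_\ell$. The level therefore uses at most $1156n_\ell$ samples. Summing over levels proves the first sentence.

An abort at level $\ell$ needs more than $n_\ell/4$ flips among at most $n_\ell$ bits in the outward pass, or more than $n_\ell$ flips among at most $1156n_\ell$ bits in the inward pass. Since $\sum_\ell\eta_\ell\le2^{-20}$, Markov's inequality bounds the probability of an abort by $1160\cdot2^{-20}$.

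Next, every sample that lies in the target is marked before flipping. Such samples precede all others, so it suffices to count them. In an outward call, each comes from a different site with $v_i>y_\ell$, so there are at most $\lfloor g/y_\ell\rfloor=\lfloor n_\ell/4\rfloor$. In an inward call there are at most $\sum_{i\in H_\ell}\lceil v_i/\lambda_\ell\rceil\le129n_\ell$.

Now charge $S_i$ the amount $v_i$ for each flip of its bit in an outward call. In an inward call, charge it $\lambda_\ell$ for each flip among its first $\lfloor v_i/\lambda_\ell\rfloor$ blocks. Its total charge $Y_i$ satisfies
$$\mathbb E Y_i\le2v_i\sum_\ell\eta_\ell\le2^{-19}v_i.$$

We claim that $b_i\ge v_i-Y_i$ if there is no abort. This is trivial if an outward bit of $S_i$ was flipped. Otherwise $S_i$ left the outward pass with a sample outside the target, so its initial bound is at least $v_i$. Consider an inward call, and let $a=\min\{b_i,v_i\}$ before it. The first $\lfloor a/\lambda_\ell\rfloor$ blocks are sampled and marked. If $f$ of these marks are flipped, the new bound is at least
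$$\lambda_\ell(\lfloor a/\lambda_\ell\rfloor-f+1)\ge a-\lambda_\ell f.$$
So $\min\{b_i,v_i\}$ falls by at most the charge, which proves the claim.

By Markov's inequality, $\sum Y_i\le g/256$ except with probability $512\cdot2^{-20}$. If this holds and there is no abort, then
$$\|b-v\|=\|b\|-g+2\sum_i(v_i-b_i)_+\le\frac{3g}{128}+\frac g{128}=\frac g{32}.$$
Also $\Pr[Y_i>v_i/2]\le4\cdot2^{-20}$. Both probability bounds follow, since $1160+512<2^{11}$. $\square$

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/(nk)$. Protocol 1 always gives $O$ the correct class. On every input, Step 5 rejects with probability at most $\delta/4$.*

*Proof.* Correctness follows from Lemma 1. For the probability bound, we follow Step 2 with the potential
$$\Phi=\max\{g,\ 8e^2/g\}\ge g_0,\qquad\text{where }e=\|c-z\|.$$
Primes denote values after an iteration. Call an iteration *good* if both of its Cover calls have error at most $g/32$. Whatever the history, it is bad with probability at most $1/256$.

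In a good iteration, the first claim of Lemma 2 puts $c-b^-+b^+$ within $g/16$ of $c^*$. Since $c^*\in\Delta$, we get $\|c'-c^*\|\le g/8$. Hence $e'\le(e-2g)_++g/8$, and $\|c'-c\|$ is within $g/8$ of $\min\{e,2g\}$. There are two cases.

- If $g$ is doubled, then $e\ge7g/8$. So $e'\le e$ and $\Phi>4g$, which give $\Phi'=\max\{2g,4e'^2/g\}\le\Phi/2$.
- Otherwise $e<9g/8$, so $e'\le g/8$. Then $8e'^2/g'\le g/4\le g'$, and $\Phi'=g'=\max\{g/2,g_0\}$.

Thus $\Phi'\le\max\{\Phi/2,g_0\}$ in every good iteration.

In any iteration, $\|c'-c\|\le2(\|b^-\|+\|b^+\|)\le5g$ and $g/2\le g'\le2g$. Therefore
$$\Phi'\le16(e+5g)^2/g\le32e^2/g+800g\le2^{10}\Phi.$$

Initially $e\le2k\le2g$, so $\Phi\le32g\le64kg_0$. Suppose $F$ iterations are bad. A good iteration never increases $\Phi$, and at least halves it if it ends with $\Phi>g_0$. So at most $\log(64k)+10F$ good iterations end with $\Phi>g_0$, and at most $\log(64k)+11F$ iterations do so in all.

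Since $\mathbb E\,2^F\le(257/256)^T$, we have $\Pr[F\ge T/50]\le2^{-T/100}\le\delta/8$. Assume $F<T/50$. As $\log(64k)\le T/5$, more than half of the iterations end with $\Phi=g_0$. Their cuts are within $g_0/2$ of $z$. Each of them qualifies in Step 3, and any qualifying cut is within $g_0$ of one of them. Hence $\|\hat c-z\|\le2g_0$, and Lemma 2 gives $L_{g_0}(\hat c)\le z\le U_{g_0}(\hat c)$.

By Lemma 3, each of the $2n$ medians in Step 4 is below half its target count with probability at most $2^T2^{-9T/2}\le2^{-3T}$. Since $n\le1/\delta$, these probabilities sum to at most $\delta/8$. If none of these events occurs, then $lo\le z\le hi$ and Step 5 accepts. $\square$

### 3.3 Security of the Protocol

One changed record can alter every block of a site's list. The next lemma shows that the privacy loss nevertheless does not grow with the number of blocks, and that it falls as the blocks get longer.

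**Lemma 4.** *Let $D,D'$ be neighbors at $S_i$. Fix a call to Filter with $0<\eta\le1/2$, and fix the samples of all other sites. The probabilities of any reported vector under $D$ and $D'$ differ by a factor of at most $1+1/(\eta^2\lambda)$.*

*Proof.* Call a position in the $t$th block assigned to $S_i$ *low* if at most $r-t$ of the other sites' samples precede its item. The sample from that block is marked exactly when its position is low. Both $t$ and the number of preceding samples are nondecreasing along the list. So the low positions form an initial segment of the assigned run. Let its length be $P$ under $D$ and $P'$ under $D'$.

A comparison with another site's item depends only on the two distances and site numbers. By (1), in either direction of the list, if position $q+1$ is low under one input then position $q$ is low under the other, provided both lie in the run. Hence $|P-P'|\le1$.

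The number of marked samples of $S_i$ is $P/\lambda$ rounded at random to an adjacent integer, with mean $P/\lambda$. This number determines all the marks, because the remaining marks go to the smallest samples of the other sites. If $P=P'$, the two distributions are equal.

Otherwise, both are mixtures of the same two mark vectors, which differ in at most two bits, and the mixture weights differ by $1/\lambda$. Let $f_0,f_1$ be the probabilities of the given report under these two vectors. Then $\max\{f_0,f_1\}\le\eta^{-2}\min\{f_0,f_1\}$. Under each input the report has probability at least $\min\{f_0,f_1\}$, and the two probabilities differ by $|f_1-f_0|/\lambda$. The bound follows. $\square$

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/(nk)$. Protocol 1 is $(\varepsilon,\delta)$-private against every semi-honest coalition $K$ containing at most one of $O$, $C$ and $S_1$. Furthermore, the distribution of its view depends only on its own inputs, the total order of the items, and the classification if $O\in K$.*

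*Proof.* Fix $S_i\notin K$, and let $R$ be the sampling coins of all other sites. Let $\Lambda$ be the sequence of all Filter reports. Let $V$ consist of $R$, $\Lambda$, a flag saying whether Step 5 rejected, and the classification if $O\in K$.

The reports and the flag determine every circuit, every instruction to a site, and the traffic pattern. By the security of circuit evaluation and composition, the view of $K$ can be simulated perfectly from its inputs and $V$. The distribution of the coins, reports and flag depends on the data only through the order of the items. This proves the second assertion.

Now let $D,D'$ be neighbors at $S_i$, and condition on $R$. The parameters of each Filter call are determined by earlier reports, while the samples of $S_i$ and the flips are fresh. So the factors of Lemma 4 multiply. Both calls at level $\ell$ have block length at least $2^\ell s$. The natural logarithm of the factor for one Cover call is therefore at most
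$$2\sum_{\ell\ge0}\frac1{\eta_\ell^2\,2^\ell s}=\frac{2^{45}}s\sum_{\ell\ge0}\frac{4^{\lceil\ell/3\rceil}}{2^\ell}=\frac{2^{48}}s.$$
There are at most $4T$ Cover calls. So the probability of any $\Lambda$ changes by a factor of at most $\exp(2^{50}T/s)\le e^\varepsilon$.

Let $\tilde V$ be $V$ with the flag set to "not rejected". If $O\in K$, the two classifications agree by Definition 1. So the distribution of $\tilde V$ changes by a factor of at most $e^\varepsilon$. By Theorem 1, $\Pr[V\ne\tilde V]\le\delta/4$ on both inputs. Thus
$$\Pr_D[V\in E]\le e^\varepsilon\Pr_{D'}[V\in E]+(1+e^\varepsilon)\delta/4\le e^\varepsilon\Pr_{D'}[V\in E]+\delta.\qquad\square$$

## 4 Communication and Computation Cost Analysis

As usual in communication complexity, all information is carried by bits that are paid for. Messages are self-delimiting and include any addressing they need, and timing conveys nothing. Everything that passes between $S_i$ and the other parties is thus described by one string $\tau_i$, whose length is the number of bits $S_i$ sends and receives.

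### 4.1 Cost of the Protocol

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/(nk)$, and put $M=m+\log(nk)$. On every input, Protocol 1 uses $O(nW)$ submitted items, $O(nWM)$ gates and $O(nWM)$ bits of communication. These bounds hold in expectation, and also with probability at least $1-\delta$.*

*Proof.* The $r$ smallest of $N=O(nk)$ items can be marked with $O(NM)$ gates by radix selection. Assume $r<N$. List the items by site and position, and append each item's index in this listing to its distance. The resulting keys are distinct and correctly ordered. Initially all items are undecided. For each key bit, starting from the most significant, count the undecided items with bit 0. If the count is at most $r$, mark them and subtract it from $r$. Otherwise discard the undecided items with bit 1. The value $r$ stays below the number of undecided items, so it ends at 0. Each key bit takes $O(N)$ gates.

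Flipping a mark takes $O(\log n)$ gates, and adding the class counts takes $O(nM+N)$. So every circuit has $O(M)$ gates per submitted item.

Note that $s=O(\log(1/\delta)/\varepsilon)$. If $s\ge k$, then $k=O(W)$ and Step 6 meets the bounds. Suppose $s<k$, so that $T\le s=O(W)$. The Cover calls use $O(nT)$ items by Lemma 3. A median of nonnegative numbers is at most twice their mean, so $\|\mu^-\|$ and $\|\mu^+\|$ are at most $3g_0$. Step 5 therefore uses at most $12g_0+2n=O(nW)$ items.

The value $g$ is doubled only when $g\le2k$, so $g\le\max\{4k,g_0\}=O(nk)$. Each instruction to a site thus takes $O(\log nk)$ bits. Finally, Step 6 uses $O(nk)$ items and is reached with probability at most $\delta/4\le1/(nk)$. $\square$

If the protocol gives up when Step 5 rejects, the cost bounds hold in the worst case and the error probability is at most $\delta/4$. The circuits are evaluated in $O(\log n\,\log(1/\delta))$ sequential stages, so the protocol is more interactive than that of [1].

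### 4.2 A Matching Lower Bound

**Theorem 4.** *Let $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le\min\{k^{-2},2^{-30}\}$ and $m\ge2\log k+40$. Suppose a protocol errs with probability at most $\delta$ on every input and is $(\varepsilon,\delta)$-private against each single site. It may use additional, fully trusted parties and correlated randomness independent of the input. Then there is one input on which every site sends and receives an expected $\Omega(mW)$ bits. The expected total communication on that input is $\Omega(nmW)$.*

*Proof.* We show that a site holding $\Theta(W)$ borderline records almost always has to communicate $\Omega(mW)$ bits. Privacy then forces it to do so with constant probability even when it holds none.

Write $k=2t-1$, and set
$$w=\min\left\{t,\left\lfloor\frac{\ln(1/\delta)}{12\varepsilon}\right\rfloor\right\},\qquad b=m-2-\lceil\log w\rceil,\qquad L=wb.$$
The hypotheses give $w\ge1$, $w=\Omega(W)$ and $b\ge m/2\ge20$. If $D,D'$ differ by at most $r$ record changes outside a given site, iterating Definition 1 gives
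$$\Pr_D[E]\le e^{r\varepsilon}\left(\Pr_{D'}[E]+r\delta\right)\tag{2}$$
for each event $E$ in that site's view.

*The inputs.* In the base input $B$, every site has $k$ class-0 records at distance $2^m-1$. In addition, $S_1$ has $t-w$ records of each class at distance 0.

Fix a site $S_i$ and any other site $S_j$. For $X=(\xi_1,\dots,\xi_w)\in\{0,\dots,2^b-1\}^w$, form $B_X$ from $B$ by giving $S_i$ class-1 records at the distances
$$x_a=2\big((a-1)2^b+\xi_a\big)+2,\qquad a=1,\dots,w.$$
A *test* is a pair $q=(a,\theta)$ with $1\le a\le w$ and $0\le\theta<2^b$. Form $B_{X,q}$ from $B_X$ by giving $S_j$ another $w-a$ class-1 records at distance 0, and $w$ class-0 records at distance
$$y=2\big((a-1)2^b+\theta\big)+1.$$
All these distances are at most $2^{m-1}$. In $B_{X,q}$, the $t$th class-1 record is at $x_a$ and the $t$th class-0 record is at $y$. The majority goes to the class that first reaches $t$ records. So the correct output is 1 exactly when $\xi_a<\theta$.

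*The transcript predicts the tests.* Let $\rho$ be all the randomness of $S_i$, and regard the other parties as one. Fix $q$. Conditioning on $(\rho,\tau_i)$ restricts the others' randomness, given $\rho$, to the values consistent with $\tau_i$ and their own inputs. This restriction does not involve $X$. So the conditional distribution of the output on $B_{X,q}$ depends only on $(q,\rho,\tau_i)$. Let $G(q,\rho,\tau_i)$ be its more likely value, chosen arbitrarily in case of a tie or an impossible condition.

Whenever $G$ is wrong, the protocol errs with conditional probability at least $1/2$. So on $B_{X,q}$, the prediction $G$ is wrong with probability at most $2\delta$. For fixed $X$ and $q$, this is an event in the view of $S_i$. The inputs $B_X$ and $B_{X,q}$ differ in at most $2w$ records of $S_j$. By (2), in an execution on $B_X$, the prediction for test $q$ is wrong with probability at most
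$$\gamma=4w\delta e^{2w\varepsilon}.$$

*The transcript is long on $B_X$.* Choose $X$ uniformly and run the protocol on $B_X$. Binary search determines $X$ by $L$ tests, each chosen from the correct answers to the earlier ones. These tests depend only on $X$. By Markov's inequality, $G$ is wrong on more than $L/8$ of them with probability at most $8\gamma$.

For fixed $\rho$, we can recover $X$ from $\tau_i$ and the set of search steps at which $G$ is wrong. There are fewer than $2^{L/8+1}$ strings of length at most $L/8$. There are at most $2^{0.55L}$ sets of at most $L/8$ steps, since the binary entropy of $1/8$ is below $0.55$. As $X$ is uniform on $2^L$ values and independent of $\rho$,
$$\Pr_{X,\,B_X}\big[|\tau_i|\le L/8\big]\le8\gamma+2^{1-0.325L}.$$

*The transcript is long on $B$.* The length $|\tau_i|$ is determined by the traffic pattern, so it lies in the view of $S_j$. The inputs $B$ and $B_X$ differ in $w$ records of $S_i$. Applying (2) and averaging over $X$ gives
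$$\Pr_B\big[|\tau_i|\le L/8\big]\le e^{w\varepsilon}\left(8\gamma+2^{1-0.325L}+w\delta\right)\le33w\delta e^{3w\varepsilon}+e^w2^{1-6.5w}.$$
Now $w\le k\le\delta^{-1/2}$ and $e^{3w\varepsilon}\le\delta^{-1/4}$. The right side is thus at most $33\delta^{1/4}+1/16<1/2$.

Hence $\mathbb E|\tau_i|\ge L/16$ on $B$, for every $i$. Each bit is counted for at most two sites, so the expected total is at least $nL/32\ge nwm/64$. $\square$

Theorems 1–4 together give the main result.

**Corollary 1.** *Let $n\ge2$, let $k$ be odd, and suppose $0<\varepsilon\le1$, $0<\delta\le\min\{(nk)^{-2},2^{-30}\}$ and $m\ge2\log(nk)+40$. Consider exact two-class $k$-nn protocols that satisfy Definition 1, either against single sites or against all the coalitions of Theorem 2. In both cases, the least achievable expected communication on the worst input is*
$$\Theta\!\left(nm\,\min\left\{k,\ \frac{\log(1/\delta)}{\varepsilon}\right\}\right).$$

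For comparison, an insecure protocol can bisect on the keys while the sites report counts in the clear, using $O(nM\log(k+1))$ bits. For constant $\varepsilon$, $\delta=(nk)^{-2}$ and $n\le k^{O(1)}$, Protocol 1 has the same order of cost. At the other extreme, an unconditional protocol that discloses nothing to the sites satisfies Definition 1 against each of them for all $\varepsilon$ and $\delta$. It needs $\Omega(nkm)$ bits when $m\ge2\log k+40$.

## 5 Conclusions

In the range of Corollary 1, we have determined up to a constant factor the communication needed for exact distributed $k$-nn classification with unconditional privacy. It is the cost of $\min\{k,\log(1/\delta)/\varepsilon\}$ candidates per site. On the hard input, even sites that hold no nearby records must pay it.

Our constants were chosen to keep the proofs short and are far too large for practical use. The privacy guarantee covers one query, and repeated queries consume privacy by composition. We do not know whether the same communication can be achieved in few rounds or against malicious parties. The last step of the lower bound uses visible message lengths, and it is open how much can be saved when the traffic pattern is hidden.
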